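# Re-entrant phases in exponential random graph models with negative parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yin and Zhu found Erdős–Rényi asymptotics for exponential random graphs whose parameters are all negative and diverge at a suitable rate. We show that negativity and low density alone permit very different behavior. Given finitely many kernels of constant degree and a tolerance, we construct a model with connected subgraphs and negative parameters. As the common factor of the parameters increases, its typical graph, normalized by edge density, comes within the tolerance of each kernel in turn, in cut distance, and returns to an Erdős–Rényi phase in between. The number of phase transitions on a negative ray is therefore unbounded. With a separate divergence rate for each parameter, any one such kernel is approximated by graphs of vanishing density. We also show that along a negative ray the edge probability can rise from $\rho$ to at most $h(\rho)/(2\log 2)$, where $h$ is the binary entropy, and that this is sharp for infinitely many $\rho$. The subgraphs in our models depend on the targets and the tolerance.

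*AMS subject classifications:* 05C80, 60C05, 05C35.

*Keywords:* exponential random graphs, negative parameters, sparse random graphs, phase transitions.

## 1. Introduction

An exponential random graph model weights each simple graph on $n$ vertices by its subgraph densities. Fix finite simple graphs $H_1,\dots,H_k$, with $H_1$ a single edge, and let $t(H,G_n)$ denote homomorphism density. The model is

$$
\mathbb P^{(n)}(G_n)=Z_n^{-1}\exp\Big[n^2\sum_{p=1}^k\beta_p^{(n)}t(H_p,G_n)\Big].\tag{1.1}
$$

A positive parameter rewards copies of its subgraph and a negative one penalizes them. This paper asks which global structures can be produced by penalties alone.

For fixed parameters, Chatterjee and Diaconis [5], building on [6], reduced the model to a variational problem over graphons. They showed that the typical graph is close to an Erdős–Rényi graph when $\beta_2,\dots,\beta_k\ge0$, and that one strong penalty on a non-bipartite graph makes it nearly multipartite. Aristoff and Radin [2] proved that such two-parameter models have a phase transition. Further multipartite and two-block structures appear in [11, 19, 21]. A closely related variational problem governs lower tails of subgraph counts [8, 15, 16, 23]. These are the closest results known to us, and none gives a prescribed limiting structure or an unbounded number of transitions with all parameters negative.

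Sparse models require diverging parameters. See [4, 11] for general approximations and [10] for the structure of attractive models. Yin and Zhu [22] took $\beta_p^{(n)}=\alpha_n\beta_p$ with all $\beta_p<0$. Assuming $n^2e^{2\alpha_n\beta_1}\to0$ and $\alpha_n/n\to0$, they proved that one edge, or two adjacent edges, appear with the asymptotic probabilities of an Erdős–Rényi graph of density $e^{2\alpha_n\beta_1}$. They noted an extension to separate factors $\alpha_{n,p}$, and pointed out how little is understood for fixed negative parameters.

One might hope that a negative model approaches this regime in an orderly way: the edge probability decreases along the ray, and Erdős–Rényi behavior sets in once the density is low. Both expectations fail.

The sign restriction is what makes examples hard to build. With both signs available, a graphon $W$ can be targeted by penalizing the squares $(t(H,\cdot)-t(H,W))^2$. Negative parameters impose only upper bounds. If $W$ consists of two equal disjoint communities, every upper bound satisfied by $W$ is also satisfied by the constant of the same density, which has more entropy. We get around this by replacing the target with a blow-up of a graph of large girth, and proving that upper bounds nearly determine that blow-up.

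Section 2 proves this rigidity statement for kernels of constant degree (Theorem 2.1) and converts it into penalties (Theorems 2.2 and 2.3). Section 3 treats a common factor that does not depend on $n$. There we construct negative rays that approximate any finite sequence of such kernels, with Erdős–Rényi phases in between (Theorem 3.1), and bound the possible rise of the edge probability, with matching examples at infinitely many densities (Theorems 3.2 and 3.3). Section 4 approximates any one such kernel in a sparse model with separate factors, for densities down to a small negative power of $n$ (Theorem 4.1).

## 2. Regular Kernels

A *kernel* is a symmetric integrable function $W:[0,1]^2\to[0,\infty)$. It is a *graphon* if $W\le1$, and *regular* if $\int W(x,y)\,dy=1$ for almost every $x$. Write $\rho(W)=\int W$. Graphs and matrices are identified with their step functions. The cut norm is $\|W\|_\square=\sup_{S,T}|\int_{S\times T}W|$, and $\delta_\square$ is the associated distance up to measure-preserving relabeling.

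We use the following standard facts [6, 17].

- Kernels bounded by a given constant form a compact space under $\delta_\square$. On it, $t(H,\cdot)$ is continuous, and $\int g(W)$ is upper semicontinuous for continuous concave $g$.
- For graphons, $|t(H,W)-t(H,W')|\le e(H)\|W-W'\|_\square$.
- If $W$ has average $w$ on $S\times T$, then Jensen's inequality gives
$$
t(K_{M,M},W)\ge(|S||T|)^Mw^{M^2}.\tag{2.1}
$$

A *test graph* is a connected simple graph with at least one edge and a distinguished root. Let $t_x(H,W)$ be its density with the root placed at $x$, and put

$$
\tau(H,W)=\operatorname*{ess\,sup}_x\,t_x(H,W).
$$

**Theorem 2.1.** *For every regular kernel $U$ and $\varepsilon>0$ there is a bounded regular kernel $K$ with the following property. If $L$ is a bounded kernel with $\rho(L)=1$ and*

$$
t(H,L)\le\tau(H,K)\quad\text{for all test graphs }H,\tag{2.2}
$$

*then $\delta_\square(L,U)<\varepsilon$.*

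The construction uses Erdős's deletion method [12]. Step 4 adapts the tree-counting proof of the Alon–Boppana bound, with averaging in the spirit of [1, 14].

*Proof.* Average $U$ over a fine square grid and mix it with a small multiple of the constant kernel. This preserves regularity and changes $U$ little in $L^1$. We may therefore assume that $U$ has finitely many equal steps and values in $[\gamma,\Gamma]$, where $0<\gamma<1$.

Let $N\to\infty$ through multiples of the number of steps, and regard $U$ as an $N\times N$ matrix. Put

$$
d=(\log N)^2,\qquad \ell=\lceil(\log d)^8\rceil,\qquad \eta=\gamma/16.
$$

All constants and error terms below are uniform in $L$.

*Step 1: construction of $K$.* For large $N$ there is a graph $R$ on $N$ vertices, with adjacency matrix $A$, such that:

(a) all degrees are $(1+o(1))d$, and $\|A-(d/N)U\|_{\rm op}=o(d)$;

(b) the girth exceeds $2\ell$;

(c) every set of $s\le Nd^{-3/\eta}$ vertices spans at most $(1+\eta)s$ edges.

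To see this, include each edge $uv$ independently with probability $dU_{uv}/N$. The Chernoff and matrix Bernstein inequalities [20] give (a) with high probability, with errors $O(\sqrt{d\log N})$. The probability that (c) fails for a given $s$ is at most

$$
(eN/s)^s(e\Gamma ds/N)^{(1+\eta)s}\le(C/d)^s,
$$

and these bounds sum to $o(1)$. Two intersecting cycles of length at most $2\ell$ give a set of $s\le4\ell$ vertices spanning at least $s+1$ edges. The expected number of such sets is at most

$$
\sum_{s\le4\ell}N^s(s^2\Gamma d/N)^{s+1}=N^{-1+o(1)}.
$$

So the short cycles are vertex-disjoint with high probability. Deleting one edge from each gives (b) and preserves (a) and (c).

Let $D=\sum_u\deg u$, and divide $[0,1]$ into intervals $I_u$ of length $\deg u/D$. Define

$$
K=\frac{DA_{uv}}{\deg u\,\deg v}\quad\text{on }I_u\times I_v.
$$

Then $K$ is regular and $\sup K=(1+o(1))N/d$.

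If $Q$ is the transition matrix of simple random walk on $R$, then $t_x(C_{2j},K)=Q^{2j}(u,u)/|I_u|$ for $x\in I_u$. Apart from its top eigenvalue $1$, the matrix $U/N$ has eigenvalues of modulus at most $1-\gamma$. By (a), the same holds for $Q$ with $1-\gamma/2$. Hence

$$
\tau(C_{2j},K)\le1+2N(1-\gamma/2)^{2j}\qquad(j\ge2).\tag{2.3}
$$

By (b), a closed walk of length $2\ell$ traverses a tree. There are at most $\mathrm{Cat}_\ell(\max\deg)^\ell$ such walks from a given vertex, where $\mathrm{Cat}_\ell\le4^\ell$ is the Catalan number. Thus

$$
\tau(C_{2\ell},K)\le N\,\mathrm{Cat}_\ell\,d^{-\ell}e^{o(\ell)}.\tag{2.4}
$$

*Step 2: $L$ induces a reversible walk on $R$.* Large stars in (2.2) show that the degrees of $L$ are at most $1$. Since $\rho(L)=1$, the kernel $L$ is regular. By (2.1) and (2.2), every rectangle average of $L$ is at most $\sup K$, so $L\le\sup K$ almost everywhere. Letting $j\to\infty$ in (2.3) shows that the integral operator of $L$ has norm at most $1-\gamma/2$ on functions of mean zero.

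There is a measurable map $c:[0,1]\to V(R)$ such that $L(x,y)=0$ for almost all $(x,y)$ with $c(x)\not\sim c(y)$. Indeed, (2.2) gives $t(H,L)=0$ whenever $H$ has no homomorphism to $R$. Graphs sampled from $W=\mathbf 1_{\{L>0\}}$ therefore almost surely map to $R$. After relabeling they converge to $W$ in cut norm.

Take subsequential weak $L^2$ limits $\chi_u$ of the indicators of their color classes. Then $\sum_u\chi_u=1$. Since $W$ is a compact operator, $\int W(x,y)\chi_u(x)\chi_v(y)=0$ whenever $u\not\sim v$, including $u=v$. Let $c(x)$ be the first $u$ with $\chi_u(x)>0$.

Define

$$
\pi(u)=|c^{-1}(u)|,\qquad f(u,v)=\int_{c^{-1}(u)\times c^{-1}(v)}L,\qquad P(u,v)=\frac{f(u,v)}{\pi(u)},
$$

the last on the support of $\pi$. Then $f$ is a symmetric probability measure on ordered adjacent pairs, with marginals $\pi$. The reversible transition matrix $P$ is the compression of $L$ to functions of $c$. Compression does not increase singular values. So $P$ has norm at most $1-\gamma/2$ on mean-zero functions, and

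$$
\operatorname{tr}P^{2\ell}\le t(C_{2\ell},L)\le N\,\mathrm{Cat}_\ell\,d^{-\ell}e^{o(\ell)}.\tag{2.5}
$$

*Step 3: large atoms of $\pi$ carry little mass.* Put $Z(u)=\log(N\pi(u))$, and let $(u,v)$ have law $f$. Since $f(u,v)\le\pi(v)$,

$$
\mathbb P(Z(u)-Z(v)\ge z)\le\sum_u\sum_{v\sim u}e^{-z}\pi(u)\le2de^{-z}.
$$

By symmetry, $\mathbb E(Z(u)-Z(v))^2\le C\log^2d$. The spectral gap then gives

$$
\operatorname{Var}_\pi Z\le C\log^2d.\tag{2.6}
$$

Let $S=\{u:\pi(u)\ge d^{3/\eta}/N\}$, so that $|S|\le Nd^{-3/\eta}$. By (b) and (c), a connected subgraph of $R[S]$ with $s$ vertices has at most $(1+2\eta)(s-1)$ edges. Every edge set in $R[S]$ therefore has a spanning forest containing at least a fraction $1/(1+2\eta)$ of its edges.

Choose a forest in $R[S]$ greedily, in decreasing order of $f$. It contains a spanning forest of every superlevel set of $f$. Its $f$-mass, counting both orientations, is consequently at least

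$$
\frac{f(S\times S)}{1+2\eta}\ge1-2\pi(S^c)-2\eta.
$$

Let $\sigma:V(R)\to\{\pm1\}$ properly color this forest. The spectral bound gives

$$
-1+\gamma/2\le\mathbb E\,\sigma(u)\sigma(v)\le-1+4\pi(S^c)+4\eta.
$$

Hence $\pi(S^c)\ge\gamma/16$. Together with (2.6), this yields $\mathbb E_\pi Z\le C\log d$.

Call $u$ *heavy* if $Z(u)>\ell^{3/4}$, and *light* otherwise. By Chebyshev's inequality,

$$
\pi(\text{heavy})\le C\ell^{-3/2}\log^2d\le C\ell^{-5/4}.\tag{2.7}
$$

*Step 4: the walk is nearly simple random walk.* From (2.5),

$$
\sum_{u\text{ light}}\pi(u)P^{2\ell}(u,u)\le\mathrm{Cat}_\ell\,d^{-\ell}e^{o(\ell)}.\tag{2.8}
$$

The spectral theorem and Jensen's inequality give $P^2(u,u)^\ell\le P^{2\ell}(u,u)$. By Hölder's inequality, (2.7) and (2.8),

$$
\sum_u\pi(u)P^2(u,u)\le5/d+C\ell^{-5/4}=O(\ell^{-5/4}).\tag{2.9}
$$

Take a rooted plane tree with $\ell$ edges. Label its root according to $\pi$, and label each child by an independent $P$-step from its parent. Call the labeling *good* if the root is light and no vertex has the label of its grandparent. By (2.7) and (2.9), it fails to be good with probability $O(\ell^{-1/4})=o(1/\log d)$.

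Walking around a labeled tree produces a closed walk of length $2\ell$. For good labelings, this walk determines both the tree and the labeling: away from the root, a step returns to the parent exactly when the next label is the parent's label. Set

$$
Y=\sum_{\text{edges}}\log\big(d\,P(\text{child},\text{parent})\big).
$$

The sum of $d^{-\ell}\,\mathbb E[e^Y\mathbf 1_{\rm good}]$ over the $\mathrm{Cat}_\ell$ trees is thus at most the left side of (2.8). For some tree, $\mathbb E[e^Y\mathbf 1_{\rm good}]\le e^{o(\ell)}$. Jensen's inequality gives $\mathbb E[Y\mathbf 1_{\rm good}]\le o(\ell)$. Since $Y\le\ell\log d$, it follows that $\mathbb EY\le o(\ell)$.

Each labeled edge has law $f$, so

$$
\sum_{u,v}f(u,v)\log(dP(u,v))\le o(1).
$$

Up to $o(1)$, the left side is the relative entropy of $f$ with respect to the probability measure $\pi(u)A_{uv}/\deg u$. Pinsker's inequality and the symmetry of $f$ now give

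$$
\frac1d\sum_{u\sim v}|\pi(u)-\pi(v)|=o(1).\tag{2.10}
$$

*Step 5: identification of $L$.* By (a), every vertex set $T$ with $|T|\le N/2$ has at least $\gamma d|T|/4$ edges leaving it. Apply this to the level sets of $\pi$ above and below a median. Then (2.10) gives $\sum_u|\pi(u)-1/N|=o(1)$.

Choose $J_u\subset c^{-1}(u)$ of measure $\min(\pi(u),1/N)$, and relabel so that $J_u$ lies in the $u$th interval of length $1/N$. Their union $J$ has measure $1-o(1)$. Since $L$ is regular, $\int_{J\times J}L=1-o(1)$.

The step kernel $\tilde A=(N/d)A$ has integral $1+o(1)$, and $L\le(1+o(1))\tilde A$ on $J\times J$. Hence $\|L-\tilde A\|_1=o(1)$. Finally, $\|\tilde A-U\|_\square=o(1)$ by (a). Taking $N$ large completes the proof. $\square$

We next let entropy enforce the condition $\rho(L)=1$. Define

$$
h(w)=-w\log w-(1-w)\log(1-w),\qquad h_0(w)=w-w\log w.
$$

For the rest of this section, $g$ is either of these functions and $s(W)=\frac12\int g(W)$. In both cases $0\le s\le1/2$ on graphons.

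**Theorem 2.2.** *Let $U$ be regular and let $\varepsilon,\theta_0>0$. Let $\mathcal O(U,\varepsilon)$ be the open set of graphons with*

$$
0<\rho(W)<\varepsilon,\qquad \delta_\square(W/\rho(W),U)<\varepsilon.
$$

*There are a graphon $W_*\le\theta_0$ with $s(W_*)>0$, a finite set $\mathcal H$ of test graphs, and thresholds $\tau_H>\tau(H,W_*)$ with the following property. Every graphon with $s(W)\ge s(W_*)$ and $t(H,W)\le\tau_H$ for all $H\in\mathcal H$ belongs to $\mathcal O(U,\varepsilon)$.*

*Proof.* Take $W_*=\theta K$, with $K$ from Theorem 2.1 and $\theta$ small. Suppose first that

$$
s(W)\ge s(W_*),\qquad t(H,W)\le\tau(H,W_*)\ \text{ for all test graphs }H.\tag{2.11}
$$

Then $L=W/\theta$ satisfies (2.2), so $L\le\sup K$ and $\rho(L)\le1$. Uniformly for $0\le z\le\sup K$, we have $g(\theta z)=z\theta\log(1/\theta)+O(\theta)$. The entropy condition therefore gives $\rho(L)\ge1-O(1/\log(1/\theta))$.

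Any limit point of such kernels $L$ as $\theta\to0$ satisfies the hypotheses of Theorem 2.1. Thus, for a sufficiently small fixed $\theta$, (2.11) implies $W\in\mathcal O(U,\varepsilon)$.

For each $j$, consider the graphons outside $\mathcal O(U,\varepsilon)$ with $s(W)\ge s(W_*)$ and with $t(H,W)\le\tau(H,W_*)+1/j$ whenever $v(H)\le j$. These compact sets decrease to the empty set, so one of them is empty. $\square$

Several such systems of constraints can be switched on in succession along one ray. Widely separated scales are used for a similar purpose in the study of zero-temperature limits [7].

**Theorem 2.3.** *For $1\le i\le m$, let $W_i$ be a graphon with $s(W_i)>0$, let $\mathcal O_i$ be an open set of graphons, and let $\mathcal H_i$ be a finite set of test graphs with thresholds $\tau_{i,H}$. Assume that:*

*(i) $\tau(H,W_j)<\tau_{i,H}$ whenever $j\ge i$ and $H\in\mathcal H_i$;*

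*(ii) if $s(W)\ge s(W_i)$ and $t(H,W)\le\tau_{i,H}$ for all $H\in\mathcal H_i$, then $W\in\mathcal O_i$.*

*Then there are a positive linear combination $F$ of densities of connected graphs with at least three vertices, and positive numbers $a_1,\dots,a_m$ with $2a_i<a_{i+1}$ and $a_m=1$, such that the following holds. For all sufficiently small $\zeta\ge0$ and all $\alpha\in[a_i,2a_i]$, every graphon maximizing $s-\alpha(F+\zeta\rho)$ lies in $\mathcal O_i$.*

*Proof.* By compactness, there is $0<\delta<\min_i s(W_i)/2$ such that (ii) remains true with $s(W)\ge s(W_i)-\delta$.

Let $H^M$ consist of $M\ge2$ copies of $H$ glued at the root. Since $t(H^M,W)=\int t_x(H,W)^M\,dx$,

$$
t(H,W)^M\le t(H^M,W)\le\tau(H,W)^M.\tag{2.12}
$$

Set

$$
F_i(W)=\sum_{H\in\mathcal H_i}\frac{t(H^{M_i},W)}{\tau_{i,H}^{M_i}},\qquad F=\sum_{i=1}^m\frac{F_i}{a_i}.
$$

Choose the constants in the order $a_m=1,M_m,a_{m-1},M_{m-1},\dots,a_1,M_1$, as follows.

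- Take $M_i$ so large that $(2/a_i)F_i(W_j)\le\delta/(m+1)$ for all $j\ge i$. This is possible by (i) and (2.12).
- For $i<m$, take $a_i<a_{i+1}/2$ so small that $(2a_i/a_j)\max F_j\le\delta/(m+1)$ for all $j>i$.

If $2\zeta\le\delta/(m+1)$, then $\alpha(F+\zeta\rho)(W_i)\le\delta$ for $\alpha\in[a_i,2a_i]$. Comparison with $W_i$ shows that a maximizer $W$ satisfies

$$
s(W)\ge s(W_i)-\delta,\qquad F_i(W)\le\alpha F(W)\le\tfrac12+\delta\le1.\tag{2.13}
$$

By (2.12), $t(H,W)\le\tau_{i,H}$ for $H\in\mathcal H_i$. Hence $W\in\mathcal O_i$. $\square$

## 3. Dense Graphs

In this section $\beta_p^{(n)}=\alpha\beta_p$, with $\alpha$ independent of $n$, and $s(W)=\frac12\int h(W)$. Chatterjee and Diaconis [5, Theorems 3.1 and 3.2] proved that

$$
\psi(\alpha):=\lim_{n\to\infty}\frac{\log Z_n}{n^2}=\max_W\Big\{s(W)+\alpha\sum_p\beta_pt(H_p,W)\Big\},\tag{3.1}
$$

where the maximum is over graphons. They also proved that the cut distance from $G_n$ to the set of maximizers tends to zero in probability. A *phase transition* is a point at which $\psi$ is not analytic.

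**Theorem 3.1.** *Let $U_1,\dots,U_m$ be regular kernels and let $\varepsilon>0$. There are connected graphs $H_1,\dots,H_k$, with $H_1$ an edge, negative numbers $\beta_1,\dots,\beta_k$, and positive numbers $a_0,\dots,a_{2m}$ with $2a_j<a_{j+1}$, such that:*

*(i) for $\alpha\in[a_{2i-1},2a_{2i-1}]$, with probability tending to one,*

$$
0<\rho(G_n)<\varepsilon\quad\text{and}\quad\delta_\square\big(G_n/\rho(G_n),U_i\big)<\varepsilon;
$$

*(ii) for $\alpha\in[a_{2i},2a_{2i}]$, the unique maximizer in (3.1) is a constant in $(0,\varepsilon)$.*

*If $\delta_\square(U_i,1)\ge\varepsilon$ for every $i$, then the ray contains at least $2m$ phase transitions.*

*Proof.* We define stages $j=0,\dots,2m$ successively.

At an even stage, take a positive constant $W_j\equiv w_j$, with $2w_j$ smaller than $1$, $\varepsilon$ and every earlier threshold. Use only the edge as a test graph, with threshold $2w_j$, and let $\mathcal O_j$ contain all graphons.

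At stage $2i-1$, apply Theorem 2.2 to $U_i$, with $\theta_0$ smaller than every earlier threshold.

Since $\tau(H,W)\le\sup W$ for graphons, the hypotheses of Theorem 2.3 hold. Taking $\zeta>0$ gives a model with all parameters negative that satisfies (i).

To obtain (ii), we need a stability estimate. Let $z_1,\dots,z_e\ge-1$, and let $z_+$ and $z_-$ be the sums of their positive and negative parts. Then

$$
\prod_l(1+z_l)\ge(1+z_+)(1-z_-)\ge1+\sum_lz_l-\frac e4\sum_lz_l^2.
$$

Apply this to the values of $W/\rho-1$ on the edges of $H$, where $\rho=\rho(W)>0$, and integrate:

$$
t(H,W)\ge\rho^{e(H)}-\tfrac14e(H)^2\rho^{e(H)-2}\|W-\rho\|_2^2.
$$

For stars, including the edge, Jensen's inequality gives $t(H,W)\ge\rho^{e(H)}$. Also $h''\le-4$, so $s(W)\le s(\rho)-\|W-\rho\|_2^2$. A maximizer of density $\rho$ must therefore be constant if

$$
\alpha\sum_{p:\,H_p\text{ not a star}}|\beta_p|\,e(H_p)^2\rho^{e(H_p)-2}<4.\tag{3.2}
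$$

At an even stage $j$, (2.13) gives $\rho_0\le\rho\le2w_j$, where $\rho_0>0$ does not depend on the choices of the $a_i$ and $M_i$. Stage $j$ itself contributes only a star. A test graph $H$ from a stage $i<j$ contributes at most

$$
\frac{2M_i^2e(H)^2}{a_i\rho_0^2}\Big(\frac{2w_j}{\tau_{i,H}}\Big)^{M_i}
$$

to (3.2), and this tends to zero as $M_i\to\infty$. The contribution of the stages $i>j$ tends to zero as $a_j\to0$. Both requirements fit the order of choices in Theorem 2.3, so we can arrange (3.2) at every even stage.

Among constants, the objective $h(u)/2+\alpha\sum_p\beta_pu^{e(H_p)}$ has strictly negative second derivative and a unique interior maximum. This proves (ii). Its maximum value $\psi_0(\alpha)$ is analytic on $(0,\infty)$ by the implicit function theorem.

Under the last assumption, $\psi=\psi_0$ on the even intervals and $\psi>\psi_0$ on the odd ones. By the identity theorem, each of the $2m$ gaps $[2a_j,a_{j+1}]$ contains a phase transition. $\square$

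**Remark 1.** The targets may be block models with any number of equal communities, or rotation-invariant geometric kernels on the circle. The tolerance cannot be removed. If $U$ equals $2$ on two diagonal blocks of side $1/2$ and vanishes elsewhere, then $t(H,U)=2^{e(H)-v(H)+1}\ge1$ for connected $H$. So the constant $\theta>0$ strictly beats $\theta U$ in every negative model. Note also that the approximation concerns edge counts between large sets. It does not assert that normalized subgraph densities are close to those of $U$.

We now turn to the edge probability $\rho_n(\alpha)=\mathbb P^{(n)}(X_{12}=1)$, where $X$ is the adjacency matrix of $G_n$. Increasing $\alpha$ strengthens every penalty, but $\rho_n$ need not decrease. The next theorem limits its rise.

**Theorem 3.2.** *For any graphs $H_p$, any negative $\beta_p$, any $n\ge2$ and any $0\le\alpha<\alpha'$,*

$$
\rho_n(\alpha')\le\frac{h(\rho_n(\alpha))}{2\log2}.\tag{3.3}
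$$

*Proof.* Let $S(\alpha)$ be the Shannon entropy of $G_n$. Differentiation gives

$$
S'(\alpha)=-\alpha\operatorname{Var}\Big(n^2\sum_p\beta_pt(H_p,G_n)\Big)\le0.
$$

By subadditivity, $S(\alpha)\le\binom n2h(\rho_n(\alpha))$.

Adding an edge cannot increase the weight of a graph. Hence the conditional probability of an edge, given all the others, is at most $1/2$. Since $h(u)\ge2u\log2$ on $[0,1/2]$, the chain rule gives

$$
S(\alpha')\ge\sum_{i<j}\mathbb E\,h\big(\mathbb P(X_{ij}=1\mid\text{all other edges})\big)\ge2\log2\binom n2\rho_n(\alpha').\qquad\square
$$

For $r\in\{2,3,\dots\}$, let $T_{r,w}$ be the graphon with $r$ equal parts that equals $w$ between parts and $0$ within them. Put $T_{\infty,w}\equiv w$. The proof above shows that entropy cannot increase along a ray. Among these graphons, every itinerary of strictly decreasing entropy occurs.

**Theorem 3.3.** *Let $r_i\in\{2,3,\dots,\infty\}$ and $w_i\in(0,1/2]$ for $1\le i\le m$. Assume that $\sigma_i=(1-1/r_i)h(w_i)$ is strictly decreasing. For every $\varepsilon>0$ there are a model with connected graphs and all parameters negative, and values $a_1<\dots<a_m$, such that at $\alpha=a_i$,*

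$$
\mathbb P^{(n)}\big(\delta_\square(G_n,T_{r_i,w_i})<\varepsilon\big)\to1.
$$

*Proof.* Write $W_j=T_{r_j,w_j}$ and fix $i$. We claim that

$$
s(W)\ge s(W_i),\qquad t(H,W)\le\max_{j\ge i}\tau(H,W_j)\ \text{ for all test graphs }H\tag{3.4}
$$

imply $\delta_\square(W,W_i)=0$. Given the claim, the last paragraph of the proof of Theorem 2.2 supplies finitely many constraints, with strictly larger thresholds, that force $\delta_\square(W,W_i)<\varepsilon$. Theorem 2.3 then finishes the proof.

Assume (3.4). Let $r(x)$ be the supremum of the $r$ with $t_x(K_r,W)>0$. Put

$$
w(r)=\max\{w_j:j\ge i,\ r_j\ge r\},
$$

with $\max\emptyset=0$. We first show that

$$
W(x,y)\le w(r(x))\quad\text{almost everywhere}.\tag{3.5}
$$

Otherwise there are a finite $r\ge2$, a number $\delta>0$, and a rectangle $S\times T$ on which $W$ has average $w'>w(r)$, with $t_x(K_r,W)\ge\delta$ on $S$. Form $H$ by gluing $K_r$ to $K_{M,M}$ at one vertex. As in (2.1),

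$$
t(H,W)\ge\delta(|S||T|)^M(w')^{M^2}.
$$

But (3.4) gives $t(H,W)\le w(r)^{M^2}$, a contradiction for large $M$.

We also need the local Turán inequality (compare [3, 18])

$$
\iint_{\{W>0\}}\frac{dx\,dy}{1-1/r(x)}\le1.\tag{3.6}
$$

It follows from the Motzkin–Straus argument. In a finite graph, let $b(u)$ be the order of the largest clique containing $u$. For a probability vector $z$, sum $z_uz_v/(1-1/b(u))$ over ordered adjacent pairs. This sum is affine when weight is moved between nonadjacent vertices. Its maximum is therefore attained on a clique, where it is at most $1$. In a graph sampled from $\mathbf 1_{\{W>0\}}$ at points $x_u$, we have $b(u)\le r(x_u)$ almost surely. Take uniform weights and expectations, and let the sample size grow, to obtain (3.6).

By (3.5) and the definition of $w(r)$, on $\{W>0\}$ we have

$$
h(W(x,y))\le\frac{\sigma_i}{1-1/r(x)},
$$

with equality only if $r(x)=r_i$ and $W(x,y)=w_i$. So (3.6) gives $2s(W)\le\sigma_i=2s(W_i)$.

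Equality must hold. Hence $W=w_i$ on a support of measure $1-1/r_i$, and this support is $K_{r_i+1}$-free when $r_i$ is finite. The uniqueness case of Turán's theorem for graphons [17] proves the claim for finite $r_i$, and the case $r_i=\infty$ is immediate. $\square$

**Remark 2.** For $r\ge2$, let $u_r<1/2$ solve $h(u_r)=(1-1/r)\log2$. Apply Theorem 3.3 to $T_{\infty,u}$ followed by $T_{r,1/2}$, with $u$ just above $u_r$. The edge probability moves from nearly $u_r$ to nearly

$$
\frac{1-1/r}2=\frac{h(u_r)}{2\log2}.
$$

Thus (3.3) is sharp at every $u_r$. For $r=2$, strengthening all penalties raises the edge probability from below $0.111$ to above $0.249$. Since $h(w/2)>h(w)/2$, alternating constant and bipartite targets gives any prescribed number of rises.

## 4. Sparse Graphs

We now use the scaling $\beta_p^{(n)}=\beta_p\alpha_{n,p}$ from [22, Remark 1]. Yin and Zhu obtain Erdős–Rényi asymptotics for negative parameters under the conditions

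$$
n^2e^{2\alpha_{n,1}\beta_1}\to0,\qquad\frac{\alpha_{n,p}}{n^{v(H_p)-2}}\to0\quad(p\ge2).\tag{4.1}
$$

If the first condition is weakened to $\alpha_{n,1}\to\infty$, the graph is still sparse. However, it can then approximate any regular kernel, with subgraphs that do not depend on $n$.

**Theorem 4.1.** *Let $U$ be a regular kernel and let $\varepsilon>0$. There are connected graphs $H_1,\dots,H_k$, with $H_1$ an edge, negative numbers $\beta_1=-1,\beta_2,\dots,\beta_k$, and $c>0$ with the following property. Suppose that $\alpha_{n,1}\to\infty$ and $\alpha_{n,1}\le c\log n$, and set*

$$
q_n=e^{-2\alpha_{n,1}},\qquad\alpha_{n,p}=q_n^{\,1-e(H_p)}\quad(p\ge2).
$$

*Then the second condition in (4.1) holds,*

$$
\mathbb P^{(n)}\Big(\delta_\square\big(G_n/\rho(G_n),U\big)<\varepsilon\Big)\to1,
$$

*and $c\le\mathbb P^{(n)}(X_{12}=1)/q_n\le\varepsilon$ for all large $n$.*

The upper bound in the proof combines the Frieze–Kannan decomposition [13] with the convex covering method of Cook and Dembo [9].

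*Proof.* Use Theorems 2.2 and 2.3 with $g=h_0$, one stage, and $\zeta=0$. We obtain $F=\sum_{p\ge2}|\beta_p|t(H_p,\cdot)$ such that the compact set $\mathcal M$ of graphons maximizing $\Phi=s-F$ lies in $\mathcal O(U,\varepsilon)$. Let $\Phi^*$ be the maximum value.

Put $E=\max_pe(H_p)$, take $c\le1/(4E+8)$, and write $q=q_n$. Then $nq^{2E+3}\to\infty$ and $\alpha_{n,p}\le\sqrt n$. The latter gives the second condition in (4.1). A graph $X$ has weight

$$
q^{e(X)}\exp\big[-n^2qF(X/q)\big].
$$

For $0\le v\le1/q$,

$$
h_0(v)-qv^2\le\frac{h(qv)+qv\log q}{q}\le h_0(v).\tag{4.2}
$$

To bound $Z_n$ below, take $V\in\mathcal M$ and independent uniform points $x_1,\dots,x_n$. Apply the Gibbs variational inequality to independent edges with probabilities $qV(x_i,x_j)$, and average over the points. Non-injective maps contribute $O(q^{-E}/n)$ to $\mathbb EF(X/q)$. By (4.2),

$$
\log Z_n\ge n^2q(\Phi^*-o(1)).\tag{4.3}
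$$

Extend $\Phi$ to all bounded kernels by the same formula. We claim that for each $\delta>0$ there is $b>0$ such that

$$
\delta_\square(V,\mathcal M)\ge\delta\quad\Longrightarrow\quad\Phi(V)\le\Phi^*-b.\tag{4.4}
$$

Let $\xi=\int(V-1)_+$ and $\omega(z)=(1+z)\log(1+z)-z$. Monotonicity of $F$ and convexity of $\omega$ give

$$
\Phi(V)\le\Phi(\min(V,1))-\omega(\xi)/2.
$$

This proves (4.4) when $\xi\ge\delta/2$. Otherwise the graphon $\min(V,1)$ is at distance at least $\delta/2$ from $\mathcal M$, and (4.4) follows from compactness.

Next we cover all graphs by cut-norm balls of radius $\eta=q^{E+1}$. Given $X$, start with $Y=0$. Whenever $|\int_{S\times T}(X-Y)|>\eta$ for vertex sets $S,T$, add $\pm\eta\mathbf 1_{S\times T}$ to $Y$, with the matching sign. Each step lowers $\|X-Y\|_2^2$ by at least $\eta^2$. There are thus at most $\eta^{-2}$ steps, and the number of possible centers $Y$ is at most

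$$
e^{3n/\eta^2}=e^{o(n^2q)}.
$$

Fix a ball containing a graph. Give its graphs probabilities proportional to $q^{e(X)}$, and let $x$ be their mean adjacency matrix. By convexity, $x$ lies in the ball. Subadditivity of entropy and (4.2) give

$$
\log\sum_{X\text{ in the ball}}q^{e(X)}\le\sum_{i<j}\big[h(x_{ij})+x_{ij}\log q\big]\le n^2q\,s(x/q).
$$

For every graph $X$ in the ball,

$$
|F(X/q)-F(x/q)|=O(\eta q^{-E})=o(1),\qquad\|X/q-x/q\|_\square=o(1).
$$

So the ball has total weight at most $\exp[n^2q(\Phi(x/q)+o(1))]$. Sum over the balls containing a graph with $\delta_\square(X/q,\mathcal M)\ge2\delta$. By (4.3) and (4.4), for large $n$,

$$
\mathbb P^{(n)}\big(\delta_\square(G_n/q,\mathcal M)\ge2\delta\big)\le e^{-bn^2q/2}.
$$

Since $\mathcal M$ is a compact subset of $\mathcal O(U,\varepsilon)$, its densities lie in a compact subinterval of $(0,\varepsilon)$. Taking $\delta$ small gives the assertion about $G_n/\rho(G_n)$. The exceptional probability is $o(q)$, so taking the expectation of $\rho(G_n)/q$ gives the bounds on the edge probability, after decreasing $c$ if necessary. $\square$

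**Remark 3.** The subgraphs are obtained by compactness, and we give no bound on their size. Regularity of the target is used in the spectral part of Theorem 2.1. We do not know exactly which irregular kernels can be approximated by negative models.
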